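# Constrained Gradient Equilibrium: A Rate Dichotomy for Sliding Window Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained gradient equilibrium (CGEQ) asks a learner confined to a set to keep the sum of its gradients sublinear. Against adversaries restricted on sliding windows, Zhang et al. (2026) bound this sum by $O(T^{2/3})$, short of Blackwell's $O(\sqrt T)$. We determine which window constraints allow an improvement. For every strongly connected constraint on finitely many outcome types, the worst rate among approachable instances is either $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$, and a finite linear-algebraic test decides which. In the second case, a single instance with smooth, strongly convex losses on an eight-dimensional box is hard at every large horizon. For example, the constraint "at most $k$ marked rounds in any $H$ consecutive rounds" has rate $T^{2/3}$ exactly when $2\le k\le H-2$. The exponent $2/3$ cannot be lowered even for strongly convex quadratic losses and a two-state adversary.

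## 1 Introduction

Gradient equilibrium [2] judges an online learner by its cumulative gradient
$$S_T=\sum_{t=1}^T g(x_t,z_t),\qquad g(\cdot,z)=\nabla\ell(\cdot,z),$$
and requires $\|S_T\|_2=o(T)$. In CGEQ the actions $x_t$ must also lie in a set $C$.

Zhang, Zhang, Pang, Wen, Deng and Han [14] show that this goal can be impossible without local restrictions on the outcomes $z_t$, and they characterize when such restrictions suffice. For restrictions on disjoint blocks they obtain $\|S_T\|_2=O(\sqrt T)$. For restrictions on every sliding window they obtain only $O(T^{2/3})$.

The loss arises because each direction $u$ has its own continuation potential $\varphi_u$, and their learner pays whenever it changes potentials. We show that this cost is avoidable for some window constraints and unavoidable for all the others. Our contributions are the following.

1. First, we construct fixed instances on which the bound of [14] is tight at all large horizons. Its exponent remains optimal for strongly convex quadratic losses.
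2. Second, as our main result, we prove a dichotomy. Each strongly connected window pattern has worst-case rate $\sqrt T$ or $T^{2/3}$, with nothing in between, and we give the exact criterion.
3. Finally, we evaluate the criterion for all patterns with windows of length two and for all budget constraints, including the one in the forecasting example of [14].

### 1.1 Related work

**Approachability with states.** Gradient equilibrium is equivalent to Blackwell approachability [4, 9]. Without states, the cumulative error is $O(\sqrt T)$ and is sometimes bounded [10]. With states, Shimkin and Shwartz [13] change direction only on returns to a recurrent state, Milman [11] uses growing epochs, and Kalathil et al. [8] assume ergodicity under all stationary strategies. We know of no earlier characterization of the state structures that preserve Blackwell's rate. Our condition is strictly weaker than having a state that the adversary cannot avoid.

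**Switching costs.** The exponent $2/3$ is familiar from bandits with switching costs [6]. It also follows from the $\Theta(T/\sqrt K)$ regret of online convex optimization with $K$ switches [5]. Those models restrict or charge for switches explicitly. Here payoffs are memoryless, and any such cost must come from the window constraint. Our adversary lets a hidden parameter follow a martingale, an idea from repeated games with incomplete information [3].

**Nonlinear Perron–Frobenius theory.** Existence of solutions to Bellman equations is studied in [7]. Akian, Gaubert and Hochart [1] characterize uniqueness for a given operator by the absence of disjoint dominions, and our balanced functions express the same obstruction. Our criterion ranges over all payoffs and must account for the fact that payoffs cannot depend on the state.

### 1.2 Organization

Section 2 introduces the model and two hard examples. Section 3 states the dichotomy, and Section 4 applies it. Proofs appear in the appendix.

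## 2 Negative Results for Sliding Windows

In each round the learner chooses $x_t\in C$, and the adversary, having seen $x_t$, reveals $z_t\in\mathcal Z$.

**Definition 2.1 (Patterns and instances).** Let $\Sigma$ be a finite set of *types*. A *pattern* is a set $W\subseteq\Sigma^H$. An *instance over $W$* consists of a surjection $\tau:\mathcal Z\to\Sigma$, a compact set $C$, and a known payoff $g:C\times\mathcal Z\to\mathbb R^d$ with $\|g\|_2\le L$. The types of any $H$ consecutive outcomes must form a word in $W$.

This is the sliding window model of [14] with $\mathcal W_H=\tau^{-1}(W)$. Every window constraint on a finite outcome space has this form.

A pattern has a finite *state graph*. Its vertex set $V$ consists of the admissible windows of types. At $s\in V$, a nonempty set $A(s)\subseteq\Sigma$ of types is allowed, and type $a$ leads to the state $sa$. We may replace this graph by any quotient that preserves allowed sets and successors. **Throughout, the graph is assumed strongly connected**, as it is under the bridging assumption of [14].

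Let $R_T$ be the minimax value of $\mathbb E\|S_T\|_2$ from the worst initial state. The learner knows $T$ and the initial state, and may randomize. An instance is *approachable* if $R_T=o(T)$. Our lower bounds hold from every initial state.

For $\varphi:V\to\mathbb R$ and $u\in\mathbb R^d$, write
$$D\varphi(s,a)=\varphi(s)-\varphi(sa),\qquad (\mathcal T_u\varphi)(s)=\inf_{x\in C}\ \sup_{z:\,\tau(z)\in A(s)}\big\{\langle u,g(x,z)\rangle+\varphi(s\tau(z))\big\}.$$
Call $\varphi$ a *potential for $u$* if $\mathcal T_u\varphi\le\varphi$. Iterating this inequality $H$ times gives the block inequality used in [14]. Thus [14, Theorem 3.8] shows that if every unit vector has a potential of range at most $B$, then
$$R_T=O\big(B^{1/3}L^{2/3}T^{2/3}+L\sqrt{HT}+HL\big).\tag{1}$$

Call an instance *regular* if it has four outcomes of each type, $C$ is a box, and $g=\nabla\ell$ for losses that are $M$-strongly convex and $3M$-smooth for some $M>0$.

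For an integer $B\ge1$, the *walk pattern* $W_B$ has as types the pairs $(i,i')\in\{0,\dots,B\}^2$ with $|i-i'|\le1$. It has $H=2$ and requires each pair to start where the previous one ended. The state is the current position.

**Theorem 2.2.** For every $B\ge1$ there is a regular instance over $W_B$, with $d=7$ and $L$ an absolute constant, such that every unit vector has a potential of range at most $2B$ and
$$R_T\ge \tfrac1{60}B^{1/3}T^{2/3}\qquad\text{for all }T\ge20B.$$

Rescaling the losses shows that the leading term of (1) is sharp in $B$, $L$ and $T$ together.

To see the mechanism, view the position as an inventory and the slope of $\varphi_u$ as a price. In our instance the price oscillates rapidly with $u$. A learner that tracks the direction closely lets the adversary buy low and sell high. A learner that holds its price fixed uses a slightly wrong direction in every round.

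This construction exploits a nonlinear payoff. With quadratic losses the payoff is affine, so the learner can average actions to smooth out the price. A different construction shows that averaging does not improve the exponent.

**Theorem 2.3.** For every $\varepsilon>0$ there is an approachable instance over the two-state pattern $W_1$ with $R_T=\Omega(T^{2/3-\varepsilon})$. Its action set is compact and convex, its outcome space is compact, both are finite-dimensional, and its losses are strongly convex quadratics of condition number at most $3$.

These examples use a pattern chosen for the purpose. In applications the pattern is given, which raises our main question: *for which patterns can (1) be improved?*

## 3 A Rate Dichotomy for CGEQ

Let $\Pi$ be a partition of $V$ such that $A(s)$ is constant on each cell. All partitions below have this property. Define
$$\mathcal L(\Pi)=\{\varphi\in\mathbb R^V:\ D\varphi(s,\cdot)=D\varphi(s',\cdot)\text{ whenever $s,s'$ share a cell}\}.$$
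This space contains the constants and has dimension at most $|\Pi|$ (Lemma A.4).

**Definition 3.1 (Rigidity).** The partition $\Pi$ is *closed* if $\dim\mathcal L(\Pi)=|\Pi|$. A function $\psi\in\mathbb R^V$ is *balanced* if
$$\min_{a\in A(s)}D\psi(s,a)\le0\le\max_{a\in A(s)}D\psi(s,a)\qquad\text{for all }s.$$
The pattern is *rigid* if, for some closed $\Pi$, every balanced function in $\mathcal L(\Pi)$ is constant. Otherwise it is *flexible*.

The partition into singletons is always closed. Closedness ensures that the Bellman equation $\mathcal T_u\varphi=\varphi+\lambda$ has a solution in $\mathcal L(\Pi)$, whatever the payoff. The difference of two solutions is balanced, so rigidity makes this solution unique up to a constant. Rigidity can be decided by finitely many rank computations and linear programs.

**Theorem 3.2 (Dichotomy).** For every pattern $W$ there is a constant $\kappa_W$ with the following properties.

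1. If $W$ is rigid, every approachable instance over $W$ admits a deterministic learner with
$$\|S_T\|_2\le\kappa_WL\sqrt T\qquad\text{for all }T.$$
Some approachable regular instance has $R_T=\Theta(\sqrt T)$.
2. If $W$ is flexible, every approachable instance over $W$ has $R_T\le\kappa_WLT^{2/3}$. Some approachable regular instance with $d=8$ has
$$R_T=\Theta(T^{2/3}).$$

The upper bounds are independent of the dimension and require no regularity of $g$. The theorem also implies that rigidity does not depend on which quotient of the state graph is used.

**Remark 3.3.** The theorem classifies patterns, with the adversary free to choose among the outcomes of an allowed type. We do not claim that the same criterion applies to instances with only one outcome per type.

## 4 Rates under Concrete Window Constraints

### 4.1 When Blackwell's rate is attainable

**Proposition 4.1.** If the state graph has no two vertex-disjoint directed cycles, the pattern is rigid. The converse fails, even when no two states can be merged.

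For example, take three types and forbid immediate repetitions. The adversary can avoid any given state forever, so there is no recurrent state in the sense of [13]. Yet any two cycles meet, and the rate is $\sqrt T$.

### 4.2 When Blackwell's rate is unattainable

For windows of length two, the cycle condition is exact.

**Proposition 4.2.** Let $H=2$, and merge states with the same allowed set. The pattern is flexible if and only if the resulting graph has two vertex-disjoint cycles.

The *budget pattern* with parameters $0\le k\le H$ consists of the binary words of length $H$ with at most $k$ ones. It models, for instance, a limit on the number of corrupted rounds in each window.

**Theorem 4.3.** The budget pattern is flexible if and only if $2\le k\le H-2$.

The forecasting example of [14] imposes the budget $k=\lfloor H/2\rfloor$. The worst rate over instances with this pattern is therefore $\sqrt T$ for $H\le3$ and $T^{2/3}$ for every $H\ge4$.

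## A Proofs of main results

### A.1 Two key lemmas

Our lower bounds start from a *family* of bounded scalar payoffs $f_c(x,z)$, $x\in X$, that is affine in a parameter $c$ ranging over a compact convex set. Define $R_T(f)$ as we defined $R_T$, with $\max_c\sum_tf_c(x_t,z_t)$ in place of $\|S_T\|_2$.

A *potential for $c$* is a function $\varphi$ such that every state $s$ has an action $x$ with $f_c(x,z)\le D\varphi(s,\tau(z))$ for all allowed $z$. A *rule* assigns an allowed outcome to each state and action.

**Lemma A.1 (Random walk adversary).** Let $n\ge2$ be even, let $c_{-n},\dots,c_n$ be an arithmetic progression of parameters, and let $\varphi^\circ\in\mathbb R^V$. Fix a rule for each $j$. Define the *surplus* of a round played from state $s$ under rule $j$ as $f_{c_j}(x,z)-D\varphi^\circ(s,\tau(z))$. Suppose that, from every state and for all learner actions:

- (a) every surplus is nonnegative;
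- (b) if $|j-j'|=1$, then $m$ rounds of rule $j$ followed by $m$ rounds of rule $j'$ have total surplus at least $\beta>0$.

Then $R_T(f)\ge\beta n^2/8-\operatorname{range}(\varphi^\circ)$ for all $T\ge mn^2/2$.

*Proof.* Put $K=n^2/2$, which is even. Let $J_1=0,J_2,\dots,J_K$ be a simple random walk stopped at $\pm n$, independent of the learner's randomness. The adversary uses rule $J_e$ in the $e$-th epoch of $m$ rounds, and extends the last epoch to time $T$.

Let $e(t)$ be the epoch of round $t$. The pair $(x_t,z_t)$ is determined by $J_1,\dots,J_{e(t)}$ and the learner's randomness. Since $c_{J_e}$ is a martingale and $f_c$ is affine in $c$,
$$\mathbb E\sum_tf_{c_{J_K}}(x_t,z_t)=\mathbb E\sum_tf_{c_{J_{e(t)}}}(x_t,z_t)\ge\mathbb E[\text{total surplus}]-\operatorname{range}(\varphi^\circ).$$
The walk reaches $\pm n$ with probability at most $\mathbb EJ_K^2/n^2\le1/2$. Otherwise, each of the $K/2$ consecutive pairs of epochs has surplus at least $\beta$. By (a), the expected surplus is at least $\beta K/4$. ∎

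**Lemma A.2 (Realization by convex losses).** Let $c$ range over $[-1,1]^2$, and let $X\subseteq[-1,1]^{d_0}$ be compact. Suppose each $f_c(\cdot,z)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and each $c$ has a potential of range at most $B$.

Then there are $M$-strongly convex, $3M$-smooth losses whose gradient instance on $C=[-3,3]^{d_0}\times[0,1]^4$ satisfies $R_T\ge R_T(f)$ and has potentials of range at most $2B$ for all unit vectors. The constants $M$ and $L$ depend only on $d_0$ and $\Lambda$.

*Proof.* We suppress $z$ and index the last four coordinates by the corners $c$ of the square.

*The losses.* Let $Y=\{2\nu+x:\nu\in\{\pm1\}^{d_0},\,x\in X\}$, and set $f_c(2\nu+x)=f_c(x)$. The copies of $X$ are at distance at least $2$ from one another, so $f_c$ is $\Lambda$-Lipschitz on $Y$. Put
$$F_c(\xi)=\min_{\eta\in Y}\{f_c(\eta)+\Lambda\|\xi-\eta\|_2\}+\Lambda\operatorname{dist}(\xi,Y).$$
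The first term is McShane's $\Lambda$-Lipschitz extension. Hence $F_c$ is $2\Lambda$-Lipschitz, equals $f_c$ on $Y$, and satisfies $F_c(\xi)\ge f_c(\pi\xi)$. Here $\pi\xi$ is a nearest point of $Y$, chosen independently of $c$ and $z$.

We use the standard smoothing from Whitney-type extension. Fix a smooth probability density $\chi$ supported in the unit ball, and define
$$G_c(\xi,t)=\int F_c(\xi+t\eta)\chi(\eta)\,d\eta,\qquad E(\xi,v)=\sum_cv_cG_c(\xi,v_c).$$
For $t\ne0$, each first derivative of $G_c$ integrates the bounded function $\nabla F_c$ against a smooth kernel of width $|t|$. So the first derivatives are $O(\Lambda)$ and the second derivatives are $O(\Lambda/|t|)$.

It follows that $tG_c$ has Hessian $O(\Lambda)$ off the hyperplane $t=0$. Its gradient extends continuously to that hyperplane, with value $(0,F_c(\xi))$. Thus $\nabla E$ is $M$-Lipschitz for some $M\ge4\Lambda$ depending only on $d_0$ and $\Lambda$.

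Let $\ell=E+M(\|\xi\|_2^2+\|v\|_2^2)$. This loss has the required curvature, and its gradient on $C$ is bounded in terms of $d_0$ and $\Lambda$. On $C$,
$$\partial_{v_c}\ell\ge F_c(\xi)+Mv_c,\qquad |\partial_{\xi_i}\ell-2M\xi_i|\le8\Lambda,\tag{2}$$
with equality in the first relation when $v_c=0$.

*The lower bound.* By (2), coordinate $c$ of $S_T$ is at least $\sum_tf_c(\pi\xi_t,z_t)$. Any learner therefore induces a learner for the family that does at least as well, so $R_T\ge R_T(f)$.

*The potentials.* Let $u=(u',w)$ be a unit vector. Choose $\nu$ with $\nu_iu'_i\le0$ for all $i$, and set $v_c=\mathbf 1\{w_c<0\}$. For $\xi=2\nu+x$ we have $\nu_i\xi_i\ge1$. Then (2) gives $\nu_i\partial_{\xi_i}\ell\ge0$ for all $i$, and $\partial_{v_c}\ell\ge0$ whenever $w_c<0$. Hence
$$\langle u,\nabla\ell\rangle\le\sum_cw_c^+f_c(x,z)=\|w^+\|_1f_{\bar c}(x,z)$$
for a point $\bar c$ of the square depending only on $w$. Multiplying a potential for $\bar c$ by $\|w^+\|_1\le2$ gives a potential for $u$. ∎

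### A.2 Proof of Theorem 2.2

For $n\in\{2,4,8,\dots\}$ and $|j|\le n$, let $\theta_{n,j}=(j/n,1/n)$. The open $\ell_1$-balls of radius $1/(4n)$ around these points are pairwise disjoint. Define
$$\mathcal Q=\Big\{(\theta,p)\in[-1,1]^2\times\{\pm1\}:\ p=(-1)^j\text{ whenever }\|\theta-\theta_{n,j}\|_1<\tfrac1{4n}\Big\}.$$
This set is compact, and every $\theta$ appears in it with some *price* $p$. Call $p$ *wrong for $j$* if $p\ne(-1)^j$. A wrong price forces $\|\theta-\theta_{n,j}\|_1\ge1/(4n)$.

Take $X=\mathcal Q$ and outcomes $z=((i,i'),y)$ with $y\in\{\pm1\}^2$. Set
$$f_c(x,z)=\langle c-\theta,y\rangle+p(i-i').$$
The action $(c,p)\in\mathcal Q$ shows that $\varphi(i)=pi$ is a potential for $c$, of range $B$.

Apply Lemma A.1 with $c_j=\theta_{n,j}$ and $\varphi^\circ=0$. Rule $j$ takes $y$ to be a sign vector of $c_j-\theta$. It moves to $i-p$ if that position exists and stays at $i$ otherwise. The surplus is $\|c_j-\theta\|_1+|i-i'|\ge0$.

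We verify (b) with $m=5nB$ and $\beta=B$. If the total surplus were below $B$, there would be fewer than $4nB$ wrong prices and fewer than $B$ moves. Each epoch would then contain a round with the right price and no move. In such a round the position is $0$ if $p=1$, and $B$ if $p=-1$. The two epochs have opposite right prices, so the walk would visit both ends. This takes $B$ moves, a contradiction.

For $T\ge20B$, choose the largest $n$ with $\frac52Bn^3\le T$. Then $n^3>T/(20B)$, and
$$R_T(f)\ge Bn^2/8\ge B^{1/3}T^{2/3}/60.$$
Lemma A.2, with $d_0=3$ and $\Lambda=5$, completes the proof. ∎

### A.3 Proof of Theorem 2.3

The rule above uses the sign of $c_j-\theta$, which does not survive averaging of actions. We replace this comparison by a bilinear form in a fixed dimension.

Fix $r\ge2$, and put $b=2^r$ and $\alpha=1/(32r)$. For complex vectors, let $\omega(q,q')=\operatorname{Im}\sum_v\bar q_vq'_v$. This form is skew-symmetric and is preserved by complex-linear isometries.

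**Lemma A.3.** There are vectors $q_\sigma$ in the unit ball of $\mathbb C^b$, indexed by finite words over $\{0,\dots,b-1\}$, with the following property. If $\sigma,\sigma'$ first differ at position $l$ and $\sigma_l<\sigma'_l$, then $\omega(q_\sigma,q_{\sigma'})\ge\alpha^{2l}/(2r)$.

*Proof.* We start from the classical dyadic decomposition of the order relation. Write letters as $r$-bit strings, and index the coordinates of $\mathbb C^{b-1}$ by bit strings $v$ of length less than $r$. Let $e_i(v)$ be $1/\sqrt r$ if $v0$ is a prefix of $i$, be $\sqrt{-1}/\sqrt r$ if $v1$ is a prefix of $i$, and be $0$ otherwise. These are unit vectors. For $i<i'$, only the longest common prefix contributes to $\omega$, so $\omega(e_i,e_{i'})=1/r$.

Set $q_\varnothing=0$ and $q_{\sigma i}=q_\sigma+\alpha^{|\sigma|+1}U_\sigma e_i$. Here $U_\sigma:\mathbb C^{b-1}\to\mathbb C^b$ is a complex-linear isometry whose range is orthogonal to $q_\sigma$. All these vectors have norm at most $2\alpha$.

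Truncate $\sigma$ and $\sigma'$ to length $l$. By orthogonality, the truncated words have $\omega$-value exactly $\alpha^{2l}/r$. Now restore the remaining letters one at a time. The two current vectors always stay within $4\alpha^l$ of each other.

A letter at position $j>l$ adds to one of them an increment of norm $\alpha^j$ that is orthogonal to it. This changes $\omega$ by at most $4\alpha^{l+j}$. The total change is at most $16\alpha^{2l+1}=\alpha^{2l}/(2r)$. ∎

**The instance.** Let $\mathcal U_l$ consist of the words $1^l0\sigma$ with $|\sigma|=rl$. They have length $N_l=(r+1)l+1$, and $\mathcal U=\bigcup_{l\ge1}\mathcal U_l$ is prefix-free.

For $\sigma\in\mathcal U$, let $\theta_\sigma$ be the midpoint of its $b$-adic interval in $[0,1]$. Let $p_\sigma$ be $1$ if its last letter is even and $-1$ otherwise. Let $X\subset\mathbb R^{4b+1}$ be the closed convex hull of the points $\xi_\sigma=(q_\sigma,\theta_\sigma q_\sigma,p_\sigma)$.

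Outcomes are $z=((i,i'),y)$ with $y\in X$. For $x=(q,q',p)$, $y=(\tilde q,\tilde q',\tilde p)$ and $c\in[0,1]$, put
$$h_c(x,y)=2c\,\omega(q,\tilde q)-\omega(q',\tilde q)-\omega(q,\tilde q'),\qquad f_c(x,z)=h_c(x,y)+p(i-i').$$
On $C=X\times[0,1]^2$, use the loss
$$\ell=v_0f_0(x,z)+v_1f_1(x,z)+M\big(\|x-y\|_2^2+\|v\|_2^2\big).$$
For large $M$, this is a quadratic with Hessian between $MI$ and $3MI$ for every $z$. Since $\partial_{v_c}\ell\ge f_c$ on $C$ for $c=0,1$, we have $R_T\ge R_T(f)$.

**Approachability.** For a unit vector $u=(u',w_0,w_1)$ and $v=0$,
$$\langle u,\nabla\ell\rangle=\Gamma(x,y)+(w_0+w_1)p(i-i'),\qquad\Gamma=2M\langle u',x-y\rangle+w_0h_0+w_1h_1.$$
The function $\Gamma$ is biaffine and $\Gamma(y,y)=0$. By the minimax theorem, some $x\in X$ has $\Gamma(x,y)\le0$ for all $y\in X$. If $p$ is its price, then $\varphi(i)=(w_0+w_1)pi$ is a potential of range at most $\sqrt2$. So (1) applies.

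**The lower bound.** Fix $\sigma\in\mathcal U_l$. Any other word $\sigma'\in\mathcal U$ differs from it within the first $N_l$ letters, and $|\theta_\sigma-\theta_{\sigma'}|\ge b^{-N_l}/2$. Lemma A.3 and skew-symmetry give
$$h_{\theta_\sigma}(\xi_{\sigma'},\xi_\sigma)=(\theta_\sigma-\theta_{\sigma'})\,\omega(q_{\sigma'},q_\sigma)\ge\delta_l:=\frac{(\alpha^2/b)^{N_l}}{4r}.$$
The following affine inequality therefore holds at every generator of $X$, and hence on all of $X$:
$$h_{\theta_\sigma}(x,\xi_\sigma)\ge\delta_l(1-p\,p_\sigma)/2\ge0.\tag{3}$$

Take $n=b^{rl}/4$ and $2n+1$ lexicographically consecutive words of $\mathcal U_l$. Their parameters $\theta_\sigma$ form an arithmetic progression, and their prices alternate.

The rule for $\sigma$ plays $y=\xi_\sigma$. It sets $i'=0$ if $p\ge1/2$, sets $i'=1$ if $p\le-1/2$, and stays otherwise. With $\varphi^\circ=0$, all surpluses are nonnegative and each move earns at least $1/2$.

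Let $m=\lceil2/\delta_l\rceil$. If $pp_\sigma<1/2$ throughout one of two consecutive epochs, (3) gives surplus at least $1/2$. Otherwise both positions are visited, so a move occurs. Lemma A.1 now gives $R_T\ge n^2/16$ for $T\ge mn^2/2$.

Finally, $m=O_r(n^\gamma)$ with
$$\gamma=\Big(1+\frac1r\Big)\Big(1+\frac{2\log_2(32r)}r\Big),$$
and successive values of $n$ differ by the constant factor $b^r$. Hence $R_T=\Omega_r(T^{2/(2+\gamma)})$ for all large $T$. Since $\gamma\to1$ as $r\to\infty$, the theorem follows. ∎

### A.4 Proof of Theorem 3.2

Write $\mathbb R^\Pi$ for the functions that are constant on cells. A *cell kernel* $P$ is the transition operator obtained by drawing an allowed type from a law that depends only on the current cell. The *uniform kernel* draws uniformly from $A(s)$. It is irreducible and is a cell kernel for every partition.

**Lemma A.4.** Let $P$ be a cell kernel with a single recurrent class, and let $\mathcal M=\{\varphi:\varphi-P\varphi\in\mathbb R^\Pi\}$. Then $\mathcal L(\Pi)\subseteq\mathcal M$ and $\dim\mathcal M=|\Pi|$. In particular, $\Pi$ is closed if and only if $\mathcal L(\Pi)=\mathcal M$.

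*Proof.* The inclusion holds because $(\varphi-P\varphi)(s)$ is an average of $D\varphi(s,\cdot)$ with weights determined by the cell.

Consider $J(\varphi,\lambda)=\varphi-P\varphi+\lambda$ on $\mathbb R^V\times\mathbb R$. If $J(\varphi,\lambda)=0$, averaging under the stationary law gives $\lambda=0$, and then $\varphi$ is constant. So $J$ has a one-dimensional kernel and maps onto $\mathbb R^V$. Hence $J^{-1}(\mathbb R^\Pi)=\mathcal M\times\mathbb R$ has dimension $|\Pi|+1$. ∎

#### A.4.1 Upper bounds

Fix a state $s_*$, and let $\mathcal L_0=\{\varphi\in\mathcal L(\Pi):\varphi(s_*)=0\}$.

**Lemma A.5.** Let $\Pi$ be closed. For every instance and every $u\in\mathbb R^d$, there are $\varphi_u\in\mathcal L_0$ and $\lambda_u\in\mathbb R$ with
$$\mathcal T_u\varphi_u=\varphi_u+\lambda_u,\qquad\operatorname{range}(\varphi_u)=O_W(L\|u\|_2).$$
If the instance is approachable, then $\lambda_u\le0$.

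*Proof.* Let $P$ be the uniform kernel. Since $C$ and $g$ do not depend on the state, $(\mathcal T_u\varphi-\varphi)(s)$ depends on $s$ only through $A(s)$ and $D\varphi(s,\cdot)$. Thus $\mathcal T_u\varphi-P\varphi\in\mathbb R^\Pi$ for $\varphi\in\mathcal L_0$.

By Lemma A.4 and its proof, $J$ maps $\mathcal L_0\times\mathbb R$ bijectively onto $\mathbb R^\Pi$. So the equation $J(\Psi\varphi,\lambda)=\mathcal T_u\varphi-P\varphi$ defines a continuous map $\Psi:\mathcal L_0\to\mathcal L_0$. Its fixed points solve the Bellman equation.

By Schaefer's theorem, a continuous self-map of a finite-dimensional space has a fixed point if the solutions of $\varphi=t\Psi\varphi$, $t\in[0,1]$, form a bounded set. Such a solution satisfies
$$\varphi+\lambda'=(1-t)P\varphi+t\,\mathcal T_u\varphi$$
for some $\lambda'$. Put $\eta=L\|u\|_2$. Evaluating at a maximizer of $\varphi$ gives $\lambda'\le\eta$. Also
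$$\mathcal T_u\varphi(s)\ge\max_{a\in A(s)}\varphi(sa)-\eta\ge P\varphi(s)-\eta,$$
so $P\varphi\le\varphi+2\eta$. For $\bar\varphi=\varphi-\min\varphi$, this yields $\bar\varphi(sa)\le|\Sigma|(\bar\varphi(s)+2\eta)$ on every edge. Following paths from a minimizer bounds the range by $O_W(\eta)$. This proves both existence and the range bound.

If $\lambda_u>0$, the adversary can ensure $\langle u,g\rangle\ge D\varphi_u+\lambda_u/2$ in every round. Then $\langle u,S_T\rangle$ grows linearly, so the instance is not approachable. ∎

Applying the lemma to the singleton partition and using (1) gives $R_T=O_W(LT^{2/3})$ for every approachable instance over any pattern.

Now let $\Pi$ witness rigidity. Define
$$\Delta(\psi)=\max_s\max\Big\{0,\ \min_{a\in A(s)}D\psi(s,a),\ -\max_{a\in A(s)}D\psi(s,a)\Big\}.$$
This function is continuous, positively homogeneous, and positive on $\mathcal L_0\setminus\{0\}$. By compactness, $\|\psi\|_\infty\le\kappa\Delta(\psi)$ on $\mathcal L_0$ for some $\kappa$ that does not depend on the instance.

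Let $\psi=\varphi_u-\varphi_{u'}$ and $\eta=L\|u-u'\|_2$. Comparing the two Bellman equations gives
$$\min_a\psi(sa)-\eta\ \le\ \psi(s)+\lambda_u-\lambda_{u'}\ \le\ \max_a\psi(sa)+\eta.$$
Evaluating at a maximizer and at a minimizer of $\psi$ shows that $|\lambda_u-\lambda_{u'}|\le\eta$. Hence $\Delta(\psi)\le2\eta$, and
$$\|\varphi_u-\varphi_{u'}\|_\infty\le2\kappa L\|u-u'\|_2.\tag{4}$$

In round $t$, the learner sets $u=S_{t-1}$ and plays an action within $L^2/2$ of the infimum defining $\mathcal T_u\varphi_u(s_{t-1})$. Since $\lambda_u\le0$,
$$\langle u,g(x_t,z_t)\rangle+\varphi_u(s_t)\le\varphi_u(s_{t-1})+L^2/2.$$
By (4), the quantity $\frac12\|S_t\|_2^2+\varphi_{S_t}(s_t)$ therefore increases by at most $(1+2\kappa)L^2$ per round. It starts at zero because $\varphi_0=0$. Since (4) also gives $\|\varphi_{S_T}\|_\infty\le2\kappa L^2T$, we conclude that
$$\|S_T\|_2^2\le(2+8\kappa)L^2T.$$

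#### A.4.2 Lower bounds

Take $\mathcal Z=\Sigma\times\{\pm1\}^2$, with outcomes written $(a,y)$.

For any pattern, the family $f_c=\langle c-\theta,y\rangle$ with $\theta\in[-1,1]^2$ has zero potentials. Independent uniform signs give $R_T(f)\ge\mathbb E\|\sum_ty_t\|_1=\Omega(\sqrt T)$. Lemma A.2 completes part 1.

For flexible patterns, the difficulty is that an action designed for one state is available in all states. We first find a payoff that makes the learner report its cell truthfully.

Extend $D\varphi(s,\cdot)$ by $+\infty$ outside $A(s)$, and call the resulting vector the *row* of $s$. Call $\varphi$ *proper* if any two of its rows are equal or incomparable in the coordinatewise order. Let $\Pi_\varphi$ group the states with equal rows.

**Lemma A.6.** There is a proper $\varphi^\circ$ for which $\Pi_{\varphi^\circ}$ is closed.

*Proof.* As in Parry's construction [12], take a positive Perron vector $\zeta$ with $\sum_{a\in A(s)}\zeta(sa)=\mu\zeta(s)$. For $\varphi=\log\zeta$, every row satisfies $\sum_ae^{-D\varphi(s,a)}=\mu$. Comparable rows are therefore equal, so proper functions exist.

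Choose a proper $\varphi^\circ$ for which $\Pi=\Pi_{\varphi^\circ}$ has the most cells. Let $P$ be the uniform kernel, suppose $\psi-P\psi\in\mathbb R^\Pi$, and consider $\varphi^\circ+\epsilon\psi$ for small $\epsilon>0$.

Rows from different cells remain incomparable, because strict inequalities persist. Rows from the same cell have the same finite coordinates and the same average over them, so they are equal or incomparable. Thus $\varphi^\circ+\epsilon\psi$ is proper and its partition refines $\Pi$.

By maximality the two partitions coincide, so $\psi\in\mathcal L(\Pi)$. Lemma A.4 shows that $\Pi$ is closed. ∎

**The instance.** Let $W$ be flexible, and take $\varphi^\circ$ and $\Pi$ from Lemma A.6. There is a nonconstant balanced $\psi\in\mathcal L(\Pi)$. In the following normalizations, only entries on allowed edges are considered.

Scale $\psi$ so that every nonzero entry of $D\psi$ has magnitude at least $1$. Then scale $\varphi^\circ$ by a positive factor so that distinct entries of $D\varphi^\circ$ differ by at least $1+\max|D\psi|$. Put $\Lambda_0=1+\max D\varphi^\circ$.

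An action $x=(\hat s,\theta,p)\in V\times\mathcal Q$ consists of a reported state and a point of the set $\mathcal Q$ from Section A.2. Define
$$f_c(x,(a,y))=\langle c-\theta,y\rangle+\begin{cases}D(\varphi^\circ+p\psi)(\hat s,a),&a\in A(\hat s),\\ \Lambda_0,&a\notin A(\hat s).\end{cases}$$
If $(c,p)\in\mathcal Q$, the truthful actions $(s,c,p)$ show that $\varphi^\circ+p\psi$ is a potential for $c$.

Identify $V$ with a finite subset of $[-1,1]$. Lemma A.2 then applies with $d_0=4$ and gives a regular instance with $d=8$, which is approachable by (1). It remains to bound $R_T(f)$.

**The rules.** Let $c_j=\theta_{n,j}$. Call an edge *neutral* if $D\psi=0$ on it, and *$p$-profitable* if $pD\psi>0$. Rule $j$ takes $y$ to be a sign vector of $c_j-\theta$. At state $s$, it chooses the type as follows.

1. If $\hat s$ and $s$ lie in different cells, properness gives a type $a$ with $D\varphi^\circ(\hat s,a)>D\varphi^\circ(s,a)$. This type is allowed at $s$, and the rule plays it. By our normalization the surplus is at least $1$.
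2. Otherwise, if some path from $s$ consists of neutral edges followed by one $p$-profitable edge, the rule takes the first edge of a shortest such path.
3. If there is no such path, the rule takes a neutral edge. One exists because $\psi$ is balanced and no edge at $s$ is $p$-profitable.

In the last two cases $\hat s$ and $s$ have the same rows for both $\varphi^\circ$ and $\psi$. The surplus is then $\|c_j-\theta\|_1+pD\psi(s,a)$, and both terms are nonnegative. This proves (a).

**Two epochs earn surplus at least $1$.** Let $N=|V|$ and $m=4nN$. Suppose two consecutive epochs with adjacent indices have total surplus below $1$. Then every report lies in the correct cell, every edge taken is neutral, and fewer than $4n$ prices are wrong.

Split each epoch into $4n$ runs of $N$ rounds. Some run in the first epoch has a constant price $p$, and some run in the second has constant price $-p$. Let $s$ and $s'$ be their starting states. Let $U$ and $U'$ be the sets reachable from $s$ and $s'$ along neutral edges. Since all edges taken are neutral, $U'\subseteq U$.

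No state of $U$ has a $p$-profitable edge, since otherwise case 2 would traverse one within $N$ rounds. Likewise, no state of $U'$ has a $(-p)$-profitable edge. Every edge from a state of $U'$ is therefore neutral and stays in $U'$. Strong connectivity gives $U'=V$, so $\psi$ is constant, a contradiction.

Lemma A.1 now yields $R_T(f)\ge n^2/8-\operatorname{range}(\varphi^\circ)$ whenever $T\ge2Nn^3$. Taking the largest such power of two gives $R_T=\Omega(T^{2/3})$. ∎

### A.5 Proofs of Propositions 4.1 and 4.2

**Lemma A.7.** A nonconstant balanced function exists if and only if the state graph has two vertex-disjoint cycles.

*Proof.* If $\psi$ is balanced, each maximizer has a successor that is a maximizer, and the same holds for minimizers. So both sets contain cycles, and they are disjoint when $\psi$ is nonconstant.

Conversely, take disjoint cycles $C_0$ and $C_1$. At each of their states, select the cycle edge. At every other state, select the first edge of a shortest path to $C_0\cup C_1$. Let $\psi(s)\in\{0,1\}$ index the cycle reached from $s$ along selected edges. Then $D\psi=0$ on every selected edge, so $\psi$ is balanced. ∎

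Applying the lemma to the singleton partition proves the first claim of Proposition 4.1.

For the second claim, take binary types and $H=4$, and forbid windows that both begin and end with $1$. The state is the last three types $(s_1,s_2,s_3)$, oldest first. The $j$-th next type is forced to be $0$ exactly when $s_j=1$, so no states can be merged. The cycles $000\to000$ and $010\to101\to010$ are disjoint.

Let $\Pi$ partition the states by $s_1$. The function $\psi=s_1+s_2+s_3$ has $D\psi(s,a)=s_1-a$. Hence $\Pi$ is closed and $\mathcal L(\Pi)=\operatorname{span}\{1,\psi\}$. When $s_1=1$, the only allowed edge has $D\psi=1$. So only the constants in this space are balanced, and the pattern is rigid.

For Proposition 4.2, the allowed set when $H=2$ depends only on the last type, so the merging defines a valid quotient. Distinct states then have distinct allowed sets, and the singleton partition is the only one available. Lemma A.7 finishes the proof. ∎

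### A.6 Proof of Theorem 4.3

If $k\in\{0,H\}$, one state suffices and the pattern is rigid. Assume otherwise, and put $h=H-k$.

For $1\le i\le k$, let $\rho_i$ be the positive part of $h$ minus the number of zeros since the $(k+1-i)$-th most recent one. Set $\rho_i=0$ if the window contains no such one. Then $\rho_1\le\dots\le\rho_k$, and these vectors form a quotient of the state graph:

- type $0$ is always allowed and replaces each $\rho_i$ by $(\rho_i-1)_+$;
- type $1$ is allowed exactly when $\rho_1=0$, and leads to $(\rho_2,\dots,\rho_k,h)$.

If $k=1$, every cycle passes through the state $0$, since $\rho_1$ decreases at all other states. If $h=1$, every cycle uses type $0$, which leads to the state $0$. In both cases Proposition 4.1 gives rigidity.

Now let $k,h\ge2$. There is a loop at the state $0$. The periodic sequence with period $1^{k-1}\,0\,1\,0^{h-1}$ is admissible and has no run of $h$ zeros, so $\rho_k>0$ throughout it. Lemma A.7 therefore gives a nonconstant balanced $\psi$. We show that $\psi\in\mathcal L(\Pi)$ for every closed $\Pi$.

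Call a state *free* if $\rho_1=0$. Each cell contains only free states or none. We claim that each $\rho_i$ is constant on every free cell. This is clear for $i=1$. Suppose it holds for some $i<k$.

At states that are not free, $\rho_i\ge\rho_1>0$. Hence $\mathbf 1\{\rho_i>0\}\in\mathbb R^\Pi$. The kernel $P$ that always plays type $0$ has the single recurrent class $\{0\}$, and
$$\rho_i-P\rho_i=\mathbf 1\{\rho_i>0\}.$$
Lemma A.4 gives $\rho_i\in\mathcal L(\Pi)$. Thus $D\rho_i(\rho,1)=\rho_i-\rho_{i+1}$ is constant on free cells, and so is $\rho_{i+1}$. This proves the claim.

All free cells are therefore singletons. Every other state has just one edge, and balancedness forces $D\psi=0$ on it. Hence $\psi\in\mathcal L(\Pi)$, and the pattern is flexible. ∎
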